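\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\es}{EM}
\newcommand{\deq}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Distributional Tur\'an Bounds for Optimistic Parallelization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  An optimistic scheduler launches $m$ random tasks out of $n$, and those that
  commit form a greedy independent set of the conflict graph. Versaci and
  Pingali proved that, when $d+1$ divides $n$, a disjoint union of cliques of
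  size $d+1$ minimizes the expected number of commits among the graphs of
  average degree $d$.

  We strengthen this theorem in two ways. First, under the same hypotheses and
  for every $m$, the union of cliques minimizes the expectation of every
  function $\phi$ of the number of commits for which $x(\phi(x+1)-\phi(x))$ is
  non-negative and non-decreasing. This covers all non-decreasing convex
  functions, all positive powers and the logarithm. Second, we prove a
  lower-tail bound that needs no restriction on the maximum degree or on the
  structure of the graph: if $\mu$ is the Versaci--Pingali bound on the mean, at
  most $\mu-a-b$ tasks commit with probability at most $e^{-a^2/2\mu}+32/b$. For
  $m=n$ the first term can be dropped, and on every graph the random greedy
  algorithm comes within $b$ of Tur\'an's bound with probability at least
  $1-32/b$. The order $1/b$ is optimal.
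\end{abstract}

\vspace{5mm}\noindent{\bf Keywords}: Optimistic parallelization, Random greedy
independent set, Unfriendly seating, Tur\'an's theorem, Moon--Moser inequality,
Stochastic orders.

\section{Introduction}

In optimistic parallelization, tasks are started before it is known whether they
interfere, and a task that collides with a committed one is rolled
back~\cite{Pingali11}. Versaci and Pingali~\cite{VP12} modeled one step of such
a system as the random greedy independent set algorithm on a graph of conflicts,
stopped after $m$ nodes. Their main theorem extends Tur\'an's: for a given size
and average degree, and for every $m$, a disjoint union of equal cliques (when
one exists) has the smallest expected number of commits.

That inequality is attained, but it describes only the mean, whereas a scheduler
observes single outcomes. The distinction matters for irregular graphs. One node
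of high degree can block most of the other tasks, and a large mean can be due to
rare favorable orders. The concentration results that we know for the greedy
algorithm deal with this by restricting the degrees or the local structure of
the graph (see \S\ref{sec:known}). We show that the average degree alone gives
strong information on the distribution. Our contributions are the following.

\begin{itemize}
\item Under the hypotheses of~\cite{VP12}, we prove that the union of cliques is
  the exact worst case for a whole cone of functions of the number of commits.
  The cone contains the non-decreasing convex functions and also concave ones
  such as the logarithm. The theorem of~\cite{VP12} is the case of the identity,
  and the classical bound on the number of independent sets of size $m$ is
  another case (Section~\ref{sec:compare}).
\item For every graph and every $m$, we bound the probability that the number of
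  commits falls below the guaranteed mean by a given amount. The bound has a
  polynomial term, which is of optimal order and which cannot be avoided: full
  stochastic domination of the union of cliques is false
  (Section~\ref{sec:tail}).
\item We deduce guarantees on the conflict ratio observed in a single step, in
  terms of $n$, $m$ and the average degree only (Section~\ref{sec:alloc}).
\end{itemize}

\section{Modeling a Speculative Step}
\label{sec:model}

We use the model of~\cite{VP12}. Let $G$ be a simple graph with $n$ nodes, whose
edges represent conflicts. We write $d_v$ for the degree of $v$, and $N(v)$ and
$N[v]$ for its open and closed neighborhoods. The nodes are scanned in a
uniformly random order $\pi$. A node \emph{commits} if none of its neighbors has
committed before it, and it \emph{aborts} otherwise. Let $X_m=X_m(G)$ be the
number of commits among $\pi(1),\dots,\pi(m)$, and let $\es_m(G)\deq\E[X_m]$.
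The conflict ratio observed with $m$ processors is $r\deq 1-X_m/m$.

A node is \emph{covered} once it or one of its neighbors has committed. All the
scanned nodes are covered, and the next node commits exactly when it is not
covered. When $d\ge0$ is an integer and $d+1$ divides $n$, we denote by $K^n_d$
the disjoint union of $s=n/(d+1)$ cliques of size $d+1$. We write
$y_+\deq\max(y,0)$ and $\E[Y;A]\deq\E[Y\mathbf 1_A]$.

\subsection{Known Bounds}
\label{sec:known}

The result that we improve is the following.
\begin{theorem}[Versaci and Pingali~\cite{VP12}]\label{thm:vp}
  If $G$ has the same number of nodes and the same average degree as $K^n_d$,
  then $\es_m(G)\ge\es_m(K^n_d)$ for $1\le m\le n$.
\end{theorem}
We recall its proof, which adapts the permutation proof~\cite{AlonS00} of the
Caro--Wei bound~\cite{Caro79,Wei81}, because we need the notation. For integers
$1\le j\le M$ and $x\ge1$ let
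\begin{equation}\label{eq:p}
  p_{M,j}(x)\deq 1-\prod_{l=0}^{j-1}\Bigl(1-\frac{x}{M-l}\Bigr)_+ ,\qquad
  \psi_{M,j}(x)\deq\frac{p_{M,j}(x)}{x},\qquad
  w_m(G)\deq\sum_v\psi_{n,m}(d_v+1).
\end{equation}
For $x\le M$, $p_{M,j}(x)$ is the probability that a random $j$-subset of an
$M$-set meets a given $x$-subset. Thus $w_m(G)$ is the expected number of nodes
in the first $m$ positions that precede all their neighbors, and all such nodes
commit. Summing over the position of the node gives, for integers $1\le x\le n$,
\[
  \psi_{n,m}(x)=\frac1n\sum_{i=0}^{m-1}\prod_{l=1}^{i}
  \Bigl(1-\frac{x-1}{n-l}\Bigr)_+ .
\]
The right side is convex and non-increasing in the real variable $x$. If $G$ has
average degree at most $d$, Jensen's inequality therefore yields
\begin{equation}\label{eq:mean}
  \es_m(G)\ge w_m(G)\ge n\,\psi_{n,m}(d+1)=\es_m(K^n_d).
\end{equation}

One other feature of the distribution is well understood. The probability that
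$X_m=m$ is the density of independent $m$-sets, and it is minimized by $K^n_d$.
This follows from the Moon--Moser inequality~\cite{MoonM62,KN78} or from a
theorem of Bollob\'as~\cite{Bollobas76}. Reiher~\cite{Reiher16} found the
asymptotic minimum at every edge density, and Li, Liu and Zhang~\cite{LLZ26}
extended his theorem to constraints of higher order.

Fluctuations have been studied under structural assumptions. The variance of
$X_n$ is $O(n)$ when the degrees are bounded~\cite{PS05,GG10}, and $X_n/n$
concentrates for locally convergent graphs with subfactorial path
growth~\cite{KMMS24}. Shaikh~\cite{Shaikh26} proved a sharp variance bound for
triangle-free graphs. Chen et al.~\cite{CCEW23} bounded the variance of the
number of nodes that precede all their neighbors, under a condition on the
maximum degree. A stochastic comparison of a different kind, between the greedy
and the uniform maximal independent set of one graph, is studied
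in~\cite{HLR26}.

\section{Comparing Distributions}
\label{sec:compare}

For a real function $\phi$ on the positive integers let
$\Delta_\phi(x)\deq\phi(x+1)-\phi(x)$. We call $\phi$ \emph{admissible} if
$x\Delta_\phi(x)$ is non-negative and non-decreasing.

\begin{theorem}\label{thm:main}
  Let $d\ge0$ be an integer such that $d+1$ divides $n$, and let $G$ have $n$
  nodes and average degree at most $d$. Then, for every $1\le m\le n$ and every
  admissible $\phi$,
  \begin{equation}\label{eq:main}
    \E\bigl[\phi(X_m(G))\bigr]\ \ge\ \E\bigl[\phi(X_m(K^n_d))\bigr].
  \end{equation}
\end{theorem}

Set $D\deq d+1$. In $K^n_d$ each commit covers exactly $D$ new nodes. We will
show that in $G$ a commit covers at most $D$ nodes on average, and that this
remains true after conditioning on many commits having occurred. This takes two
lemmas and a proposition, none of which uses the divisibility of $n$.

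Let $v_1,v_2,\dots$ be the nodes that commit, and let $1=T_1<T_2<\cdots$ be
their positions in $\pi$, with $T_k=\infty$ if there is no $k$-th commit. When
$T_k<\infty$ put
\[
  C_k\deq\bigl|N[v_1]\cup\dots\cup N[v_k]\bigr|,\qquad Z_k\deq\frac{C_k}{k}-D,
\]
and let $C_0\deq0$.

\begin{lemma}\label{lem:swap}
  For $k\ge2$ and $1\le t\le n$ we have $\E[Z_k-Z_{k-1};\,T_k\le t]\le0$.
\end{lemma}
\begin{proof}
  Fix positions $1=t_1<\dots<t_k\le t$ and a sequence $u_1,\dots,u_k$ of
  distinct, pairwise non-adjacent nodes. Put
  $c_i=|N[u_1]\cup\dots\cup N[u_i]|$ and $c_0=0$. To have $v_i=u_i$ and
  $T_i=t_i$ for all $i\le k$, each position $l+1$ strictly between $t_i$ and
  $t_{i+1}$ must hold one of the $c_i-l$ nodes that are covered and not yet
  scanned. This event thus has probability
  \begin{equation}\label{eq:weight}
    \frac{(n-t_k)!}{n!}\prod_{i=1}^{k-1}\ \prod_{l=t_i}^{t_{i+1}-2}(c_i-l)_+ ,
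  \end{equation}
  which is non-decreasing in each $c_i$.

  Fix $1\le i<k$, and pair the sequence with the one in which $u_i$ and
  $u_{i+1}$ are exchanged, keeping the positions. Among $c_0,\dots,c_k$ only
  $c_i$ can change. Call its two values $a$ and $b$, and let $\omega(a)$ and
  $\omega(b)$ be the corresponding values of~\eqref{eq:weight}. A node covered
  by the two exchanged nodes together is covered by one of them, so
  $c_{i-1}+c_{i+1}\le a+b$. The contribution of the pair to
  $\E[2C_i-C_{i-1}-C_{i+1};\,T_k\le t]$ is therefore at least
  \[
    \omega(a)(a-b)+\omega(b)(b-a)=(\omega(a)-\omega(b))(a-b)\ge0 .
  \]
  Summing over pairs and positions, we find that the numbers
  $\E[C_i-C_{i-1};\,T_k\le t]$, for $i=1,\dots,k$, are non-increasing. The
  average of all $k$ of them is then at most the average of the first $k-1$,
  which is the claim.
\end{proof}

\begin{lemma}\label{lem:cover}
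  For $k\ge1$ and $1\le t\le n$ we have $\E[Z_k;\,T_k\le t]\le0$.
\end{lemma}
\begin{proof}
  We use induction on $k$, for all $t$ at once. For $k=1$ the node $v_1$ is
  uniform, and the claim is the hypothesis on the average degree. Let $k\ge2$.
  For $1\le\tau\le t$ and real $c$ define
  \[
    F(\tau,c)\deq1-\prod_{l=\tau}^{t-1}\min\Bigl(1,\frac{(c-l)_+}{n-l}\Bigr).
  \]
  This function is non-increasing in both arguments, and $F(t,c)=0$. Given the
  scan up to position $T_{k-1}\le t$, the probability that $T_k\le t$ is
  $F(T_{k-1},C_{k-1})$. Put $c^*=(k-1)D$. Since $Z_{k-1}$ has the sign of
  $C_{k-1}-c^*$, we have
  $Z_{k-1}F(T_{k-1},C_{k-1})\le Z_{k-1}F(T_{k-1},c^*)$. With
  Lemma~\ref{lem:swap} this gives
  \begin{align*}
    \E[Z_k;\,T_k\le t]&\le\E[Z_{k-1};\,T_k\le t]
    \le\E\bigl[Z_{k-1}F(T_{k-1},c^*);\,T_{k-1}\le t\bigr]\\
    &=\sum_{\tau=1}^{t-1}\bigl(F(\tau,c^*)-F(\tau+1,c^*)\bigr)\,
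    \E[Z_{k-1};\,T_{k-1}\le\tau],
  \end{align*}
  and every term of the sum is non-positive by the inductive hypothesis.
\end{proof}

\begin{proposition}\label{prop:key}
  Let $h$ be non-negative and non-decreasing on the positive integers. Then, for
  $1\le j\le n$,
  \[
    \E\Bigl[h(X_j)\Bigl(\frac{C_{X_j}}{X_j}-D\Bigr)\Bigr]\le0 .
  \]
\end{proposition}
\begin{proof}
  By linearity it suffices to treat the indicator of $\{x\ge k\}$. The events
  $X_j\ge i$ and $T_i\le j$ coincide, so telescoping gives
  \[
    \E[Z_{X_j};\,X_j\ge k]=\E[Z_k;\,T_k\le j]
    +\sum_{i>k}\E[Z_i-Z_{i-1};\,T_i\le j].
  \]
  All the terms are non-positive by Lemmas~\ref{lem:swap} and~\ref{lem:cover}.
\end{proof}

\begin{remark}
  Let $I_j$ be the number of independent $j$-sets of $G$. When $h$ is the
  indicator of $\{x\ge j\}$, Prop.~\ref{prop:key} reads
  $(j+1)I_{j+1}\ge(n-jD)I_j$. This is the iterated Moon--Moser
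  inequality~\cite{MoonM62,KN78}, and the two lemmas follow the pattern of its
  proof. The difference is that aborts make the order of the commits
  non-uniform. Formula~\eqref{eq:weight} shows that this bias has the right
  sign.
\end{remark}

We now compare $X_j$ with the Markov chain produced by $K^n_d$. The scheme is
the usual one for comparing chains~\cite{MS02}, but care is needed because $X_j$
can visit states that the chain never reaches.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
  Write $Y_j=X_j(K^n_d)$. We use induction on $m$, for all admissible $\phi$ at
  once. We have $X_1=Y_1=1$. Assume~\eqref{eq:main} for $m=j<n$. If $j>n-D$,
  then $Y_{j+1}=Y_j=s$ while $X_{j+1}\ge X_j$, and we are done. So let
  $j\le n-D$. Note that $Y_{j+1}\ge Y_j\ge x_0\deq\lceil j/D\rceil$.

  Define
  \[
    P\phi(x)\deq\phi(x)+\frac{n-Dx}{n-j}\,\Delta_\phi(x).
  \]
  Given the first $j$ positions, the next node commits with probability
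  $(n-C_{X_j})/(n-j)$. Prop.~\ref{prop:key} with $h(x)=x\Delta_\phi(x)$ thus
  gives the first of the relations
  \[
    \E[\phi(X_{j+1})]\ge\E[P\phi(X_j)],\qquad
    \E[\phi(Y_{j+1})]=\E[P\phi(Y_j)],
  \]
  and the second holds because $C_k=kD$ in $K^n_d$. By the inductive hypothesis
  it is enough to find an admissible $\chi$ with
  \begin{equation}\label{eq:chi}
    \chi(x)\le P\phi(x)\ \text{ for all }x,\qquad
    \chi(x)=P\phi(x)\ \text{ for }x\ge x_0 .
  \end{equation}

  Every admissible function is a constant plus a non-negative combination of the
  functions $\phi_k(x)\deq\sum_{i=k}^{x-1}1/i$, $k\ge1$, so we may take
  $\phi=\phi_k$. We may also take $k<s$, since otherwise
  $\phi_k(Y_{j+1})=0\le\phi_k(X_{j+1})$. From
  \[
    (n-j)\,\Delta_{P\phi}(x)=(Dx-j)\,\Delta_\phi(x)
    +\bigl(n-D(x+1)\bigr)\Delta_\phi(x+1)
  \]
  we obtain
  \begin{equation}\label{eq:cases}
    (n-j)\,x\,\Delta_{P\phi_k}(x)=
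    \begin{cases}
      0 & x<k-1,\\
      (n-Dk)(k-1)/k & x=k-1,\\
      nx/(x+1)-j & x\ge k.
    \end{cases}
  \end{equation}
  The last expression is increasing in $x$.

  \paragraph{Case $k>x_0$} Here $D(k-1)\ge j$, so
  \[
    0\le\frac{(n-Dk)(k-1)}{k}=\frac{n(k-1)}{k}-D(k-1)\le\frac{nk}{k+1}-j .
  \]
  By~\eqref{eq:cases} the function $\chi=P\phi_k$ is admissible.

  \paragraph{Case $k\le x_0$} We have $\phi_k(x)\ge\phi_1(x)-\phi_1(k)$, with
  equality for $x\ge k$, and so at every possible value of $Y_{j+1}$. It
  therefore suffices to prove~\eqref{eq:main} for $\phi_1$. Define $\chi$ by
  $\chi(x_0)=P\phi_1(x_0)$ and $\Delta_\chi=(\Delta_{P\phi_1})_+$. It is
  admissible by~\eqref{eq:cases}. For $x\ge x_0$ we have $x\ge j/D\ge j/(n-j)$,
  which means that $\Delta_{P\phi_1}(x)\ge0$. Hence $\chi=P\phi_1$ from $x_0$
  on. Below $x_0$, the inequality $\Delta_\chi\ge\Delta_{P\phi_1}$ gives
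  $\chi\le P\phi_1$. This proves~\eqref{eq:chi}.
\end{proof}

\begin{corollary}\label{cor:log}
  Under the hypotheses of Thm.~\ref{thm:main}, inequality~\eqref{eq:main} holds
  for $\phi(x)=\Phi(\log x)$ whenever $\Phi:\mathbb R\to\mathbb R$ is
  non-decreasing and convex. It also holds for every non-decreasing convex
  $\phi$. In particular $K^n_d$ minimizes the geometric mean of $X_m$, its
  moments of every real order $q>0$, and $\E[(X_m-k)_+]$ for every $k$.
\end{corollary}
\begin{proof}
  If $\Phi'$ is the right derivative of $\Phi$, then
  $x\Delta_\phi(x)=\int_0^1\Phi'(\log(x+t))\frac{x}{x+t}\,dt$, and the integrand
  is non-negative and non-decreasing in $x$. If $\phi$ is non-decreasing and
  convex, $\Delta_\phi$ itself has these two properties.
\end{proof}

Thm.~\ref{thm:vp} is the case $\phi(x)=x$. The next example shows that for $m=3$
the condition on $\phi$ cannot be weakened.

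\begin{example}\label{ex:sharp}
  Let $n=6$, $d=2$ and $m=3$, and let $G$ consist of a clique of size $4$ and two
  isolated nodes. The numbers of triples that give $1$, $2$ and $3$ commits are
  $4,12,4$ for $G$ and $2,18,0$ for $K^6_2$. So~\eqref{eq:main} holds for this
  $G$ if and only if $2\Delta_\phi(2)\ge\Delta_\phi(1)$. For instance, it fails
  for $\phi(x)=-1/x$.
\end{example}

\section{Bounding the Lower Tail}
\label{sec:tail}

A non-constant admissible function is unbounded, so Thm.~\ref{thm:main} still
allows good steps to compensate for bad ones. In this section we bound the
probability of a bad step directly. No divisibility is required.

\begin{theorem}\label{thm:tail}
  Let $G$ be any graph with $n$ nodes, let $1\le m\le n$ and let
  $0<\mu\le w_m(G)$. Then, for all $a\ge0$ and $b>0$,
  \begin{equation}\label{eq:tail}
    \Pr[X_m\le\mu-a-b]\le\exp\Bigl(-\frac{a^2}{2\mu}\Bigr)+\frac{32}{b}.
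  \end{equation}
  For $m=n$ we have, moreover,
  \begin{equation}\label{eq:full}
    \Pr\Bigl[X_n\le\sum_v\frac1{d_v+1}-b\Bigr]\le\frac{32}{b}.
  \end{equation}
\end{theorem}

By~\eqref{eq:mean} we can take $\mu=\es_m(K^n_d)$ for every graph to which
Thm.~\ref{thm:vp} applies. The sum in~\eqref{eq:full} is at least $n/(d+1)$ for
every graph of average degree $d$, and the error does not depend on $n$ or $d$.

The proof follows the value of $w$ on the uncovered part of the graph, as in the
standard derandomization of the Caro--Wei bound. A commit can destroy much of
this value, but it also lowers the degrees of the surviving nodes. Gains of this
kind drive Shearer's bound for triangle-free graphs~\cite{Shearer83}. We show
that, in every graph, they pay for the risk of a large loss. We need two lemmas,
the first of which measures the gain from lowering one degree.

\begin{lemma}\label{lem:psi}
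  Let $2\le j\le M$ and $\psi=\psi_{M,j}$. Then
  $\psi(x-1)-\psi(x)\ge\psi(x)^2/4$ for every integer $x\ge2$.
\end{lemma}
\begin{proof}
  Write $p=p_{M,j}$. If $x>M$, then $p(x-1)=p(x)=1$ and the claim is immediate.
  Otherwise order an $M$-set at random, fix a subset $A$ of size $x$, and let
  $\zeta$ be the number of elements of $A$ in the first $j$ positions. Since
  $p(x)-p(x-1)=\Pr[\zeta=1]/x$, we have
  \begin{equation}\label{eq:diff}
    \psi(x-1)-\psi(x)=\frac{\Pr[\zeta\ge2]}{x(x-1)} .
  \end{equation}
  This identity holds for $j=1$ too, so $\psi_{M,i}(x-1)\ge\psi_{M,i}(x)$ for all
  $1\le i\le M$.

  Let $T$ be the first position occupied by $A$, and let $T'$ be an independent
  copy of $T$. Given $T=t<j$, the probability that $\zeta\ge2$ is
  \[
    p_{M-t,j-t}(x-1)\ge p_{M,j-t}(x-1)\ge\frac{x-1}{x}\,p_{M,j-t}(x)
    =\frac{x-1}{x}\Pr[T'\le j-t].
  \]
  So the right side of~\eqref{eq:diff} is at least $\Pr[T+T'\le j]/x^2$. The
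  probability $\Pr[T=t]=\binom{M-t}{x-1}/\binom Mx$ is non-increasing in $t$.
  Hence $T$, conditioned on $T\le j$, is stochastically at most a uniform
  element of $\{1,\dots,j\}$, and
  \[
    \Pr[T+T'\le j]\ge p(x)^2\,\frac{j(j-1)/2}{j^2}\ge\frac{p(x)^2}{4}.\qedhere
  \]
\end{proof}

The second lemma describes one step of the scan. Fix $2\le j\le M$, write
$p=p_{M,j}$ and $\psi=\psi_{M,j}$, and let $H$ be any graph. With neighborhoods
taken in $H$, put $p_v\deq p(|N[v]|)$, $\psi_v\deq\psi(|N[v]|)$ and
\begin{equation}\label{eq:step}
  L_v\deq\sum_{u\in N[v]}\psi_u,\qquad \eta_v\deq p_v-L_v,\qquad
  \gamma_v\deq\sum_{u\notin N[v]}\Bigl(\psi\bigl(|N[u]\setminus N[v]|\bigr)-\psi_u\Bigr).
\end{equation}
Deleting $N[v]$ changes $\sum_u\psi_u$ by the gain $\gamma_v$ minus the loss
$L_v$.

\begin{lemma}\label{lem:step}
  Let $f(U)\deq32/\max(U,32)$. For every real $U$,
  \[
    \sum_{v\in H}\bigl(f(U+\eta_v+\gamma_v)-f(U)\bigr)\le0 .
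  \]
\end{lemma}
\begin{proof}
  Since $f\le1$ we may assume $U>32$. Let $B\deq\{z:L_z>U/2\}$. Let $\Gamma_z$
  be the sum of $\psi_u\psi_v$ over the ordered pairs $(u,v)$ of distinct
  non-adjacent neighbors of $z$.

  \paragraph{Losses} Expand $L_z^2$, and apply
  $\psi_u\psi_v\le(\psi_u^2+\psi_v^2)/2$ to the pairs that are equal or adjacent.
  As $|N[u]|\,\psi_u=p_u\le1$, we get
  \begin{equation}\label{eq:L2}
    L_z^2\le\Gamma_z+\sum_{u\in N[z]}p_u\psi_u\le\Gamma_z+L_z .
  \end{equation}
  Thus $\eta_z^2\le\Gamma_z+e_z$, where
  $e_z\deq\sum_{u\in N[z]}p_u\psi_u-2p_zL_z+p_z^2\ge-2L_z$. From
  $\eta_z=\sum_{u\in N(z)}(\psi_z-\psi_u)$ we see that $\sum_z\eta_z=0$ and that
  \[
    \sum_ze_z=2\sum_zp_z\eta_z
    =2\sum_{\{u,z\}\in E(H)}(p_z-p_u)(\psi_z-\psi_u)\le0,
  \]
  because $p$ is non-decreasing and $\psi$ is non-increasing. Consequently
  \begin{equation}\label{eq:loss}
    \sum_{z\notin B}\eta_z^2\le\sum_{z\notin B}\Gamma_z+2\sum_{z\in B}L_z .
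  \end{equation}

  \paragraph{Gains} A very large gain is of little use, since $f$ is bounded, so
  we truncate. Let $\theta_z\deq\min\bigl(1,U^2/(4L_z^2)\bigr)$, so that
  $\theta_zL_z\le U/2$, and let
  \[
    g_v\deq\frac14\sum_{z\in N(v)}\theta_z
    \sum_{u\in N(z)\setminus N[v]}\min\bigl(\psi_u^2,\,2\psi_u\psi_v\bigr).
  \]
  By Lemma~\ref{lem:psi} and the monotonicity of $\psi$, the term of $u$ in
  $\gamma_v$ is at least $|N(u)\cap N(v)|\,\psi_u^2/4$. Hence
  $0\le g_v\le\gamma_v$. We also have
  $g_v\le\frac12\psi_v\sum_{z\in N(v)}\theta_zL_z\le U/4$.

  For $x,y\ge0$ we have $\min(x^2,2xy)+\min(y^2,2xy)\ge2xy$, and therefore
  $\sum_vg_v\ge\frac14\sum_z\theta_z\Gamma_z$. If $z\in B$,
  then~\eqref{eq:L2} gives
  $\theta_z\Gamma_z\ge\frac{U^2}4(1-1/L_z)\ge U^2/4-U/2$. Removing the terms
  $g_v\le U/4$ with $v\in B$, we obtain
  \begin{equation}\label{eq:gain}
    \sum_{v\notin B}g_v\ge\frac14\sum_{z\notin B}\Gamma_z
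    +|B|\Bigl(\frac{U^2}{16}-\frac{3U}{8}\Bigr).
  \end{equation}

  \paragraph{Balance} Let
  $R_v\deq\frac{U^2}{32}\bigl(f(U+\eta_v+g_v)-f(U)\bigr)$. Since $f$ is
  non-increasing, it suffices to show that $\sum_vR_v\le0$. For $v\in B$, the
  bound $f\le1$ gives $R_v\le U^2/32-U$. For $v\notin B$ put $y=\eta_v+g_v$. Then
  $U+y\ge U/2+g_v\ge U/4+2g_v$. Using $f(U+y)\le32/(U+y)$ and the Cauchy--Schwarz
  inequality,
  \[
    R_v\le-y+\frac{y^2}{U+y}\le-y+\frac{(\eta_v+g_v)^2}{U/4+2g_v}
    \le-\eta_v-\frac{g_v}{2}+\frac{4\eta_v^2}{U}.
  \]
  We add these bounds and use $\sum_v\eta_v=0$, \eqref{eq:loss}
  and~\eqref{eq:gain}:
  \[
    \sum_vR_v\le\Bigl(\frac4U-\frac18\Bigr)\sum_{z\notin B}\Gamma_z
    +\sum_{z\in B}\Bigl(\eta_z+\frac{8L_z}{U}-\frac{13U}{16}\Bigr).
  \]
  Both parts are non-positive, because $U>32$ and $\eta_z\le1-L_z$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:tail}]
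  For $m=1$ we have $X_1=1=w_1(G)$ and there is nothing to prove. Let $m\ge2$.
  For $0\le i\le m-2$ let $H_i$ be the subgraph induced by the nodes that are not
  covered after $i$ positions, and put
  \[
    W_i\deq\sum_{u\in H_i}\psi_{n-i,m-i}\bigl(|N_{H_i}[u]|\bigr).
  \]
  Then $W_0=w_m(G)$. Also $W_{m-2}\le2$, because $\psi_{M,2}\le2/M$ and $H_i$
  has at most $n-i$ nodes.

  Let $0\le i\le m-3$ and condition on the first $i$ positions. We use the
  notation~\eqref{eq:step} with $H=H_i$, $M=n-i-1$ and $j=m-i-1\ge2$. Separating
  the first factor of the product in~\eqref{eq:p} gives
  \[
    W_i=\sum_{u\in H_i}\psi_u+\lambda_i,\qquad\text{where}\quad
    \lambda_i\deq\frac1{n-i}\sum_{u\in H_i}(1-p_u).
  \]
  The node $v=\pi(i+1)$ is uniform among the $n-i$ nodes not yet scanned. If
  $v\in H_i$, it commits and $W_{i+1}=\sum_u\psi_u-L_v+\gamma_v$. In this case
  set $q_i=1-p_v$ and $y_i=\eta_v+\gamma_v$. Otherwise $v$ aborts,
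  $W_{i+1}=\sum_u\psi_u$, and we set $q_i=y_i=0$. In both cases
  \[
    (X_{i+1}+W_{i+1})-(X_i+W_i)=q_i-\lambda_i+y_i ,
  \]
  and $q_i\in[0,1]$ has conditional mean $\lambda_i$. Let $Q$, $\Lambda$ and $S$
  be the sums of $q_i$, $\lambda_i$ and $y_i$ over $0\le i\le m-3$. As $X_0=0$
  and $X_m\ge X_{m-2}$,
  \begin{equation}\label{eq:decomp}
    X_m\ge\mu-2+(Q-\Lambda)+S,\qquad Q\le X_m .
  \end{equation}

  By Lemma~\ref{lem:step}, $f(b+30+y_0+\dots+y_{i-1})$ is a non-negative
  supermartingale. Its final value is $1$ when $S\le2-b$, so
  \begin{equation}\label{eq:S}
    \Pr[S\le2-b]\le f(b+30)\le\frac{32}{b}.
  \end{equation}
  If $m=n$, then every $p_u$ equals $1$, so $Q=\Lambda=0$. Since
  $w_n(G)=\sum_v1/(d_v+1)$, inequality~\eqref{eq:full} follows
  from~\eqref{eq:decomp} and~\eqref{eq:S}.

  For general $m$, let $A$ be the event that $X_m\le\mu-a-b$ and $S>2-b$. On $A$,
  \eqref{eq:decomp} gives $\Lambda\ge Q+a$ and $Q\le\mu-a$. Put $t=a/\mu$. By
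  convexity, the conditional mean of $e^{-tq_i}$ is at most
  $1-(1-e^{-t})\lambda_i\le\exp(-(1-e^{-t})\lambda_i)$. Therefore
  $\E[\exp((1-e^{-t})\Lambda-tQ)]\le1$. As $0\le t-1+e^{-t}\le t^2/2$, on $A$ we
  have
  \[
    (1-e^{-t})\Lambda-tQ\ge ta-(t-1+e^{-t})(Q+a)\ge ta-\frac{t^2\mu}{2}
    =\frac{a^2}{2\mu}.
  \]
  Markov's inequality gives $\Pr[A]\le\exp(-a^2/(2\mu))$. Together
  with~\eqref{eq:S}, this proves~\eqref{eq:tail}.
\end{proof}

\subsection{Tightness of the Polynomial Term}

\begin{proposition}\label{prop:hub}
  Let $d\ge2$ and $1\le k\le s$ be integers and let $n=s(d+1)$. There is a graph
  with $n$ nodes and average degree $d$ such that
  $\Pr[X_m\le s-k+1]\ge1/(4k)$ for every $1\le m\le n$.
\end{proposition}
\begin{proof}
  In $K^n_d$, replace $k$ cliques by one component on the same $k(d+1)$ nodes, in
  which $\lfloor d/2\rfloor$ \emph{hubs} are adjacent to all the other nodes of
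  the component. This uses at most $k(d+1)d/2$ edges, and we add edges inside
  the component until that number is reached. The first node of the component in
  $\pi$ is a hub with probability $\lfloor d/2\rfloor/(k(d+1))\ge1/(4k)$. In that
  case the component has a single commit, and $X_m\le X_n=s-k+1$.
\end{proof}

Taking $k=b+1$, for an integer $1\le b<s$, gives
$\Pr[X_n\le s-b]\ge1/(4b+4)$. So~\eqref{eq:full} is optimal up to the constant.

Taking $k=s$ gives $\Pr[X_m=1]\ge1/(4s)$. For $K^n_d$ this probability is at most
$s^{1-m}$, so~\eqref{eq:main} does not extend to all non-decreasing $\phi$ when
$d\ge2$ and $s^{m-2}>4$. The same graph shows that~\eqref{eq:tail} has the right
order for large deviations as soon as $m\ge s$. Indeed, $\mu=\es_m(K^n_d)$ is
then at least $(1-1/e)s$. If $\mu\ge2$ this graph has
$\Pr[X_m\le\mu/2]\ge1/(7\mu)$, while~\eqref{eq:tail} gives the upper bound
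$e^{-\mu/32}+128/\mu$.

\section{Allocating Processors}
\label{sec:alloc}

The controller of~\cite{VP12} can use the worst-case mean of the conflict ratio
to choose its initial number of processors. Our results give information on the
ratio $r$ that is actually observed. Under the hypotheses of
Thm.~\ref{thm:main}, Cor.~\ref{cor:log} shows that $K^n_d$ maximizes $\E[c(r)]$
for every non-decreasing concave cost $c$. It does so also for the convex cost
$-\log(1-r)$, the logarithm of the number of launches per commit. For a single
step we have the following guarantee.

\begin{corollary}\label{cor:ratio}
  Let $G$ have $n$ nodes and average degree at most $d$, where $d\ge0$ is real.
  Let $1\le m\le n$ and $\alpha=m(d+1)/n$. Then, for every $\varepsilon>0$,
  \[
    \Pr\Bigl[r\ge1-\frac{1-e^{-\alpha}}{\alpha}+\varepsilon\Bigr]
    \le e^{-\varepsilon^2m/8}+\frac{64}{\varepsilon m}.
  \]
\end{corollary}
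\begin{proof}
  By~\eqref{eq:p}, $\psi_{n,m}(x)\ge(1-e^{-mx/n})/x=\int_0^{m/n}e^{-xt}\,dt$,
  which is convex and decreasing in $x$. Jensen's inequality gives
  $w_m(G)\ge\mu\deq m(1-e^{-\alpha})/\alpha$. Apply~\eqref{eq:tail} with
  $a=b=\varepsilon m/2$, and use $\mu\le m$.
\end{proof}

For example, the choice $m=n/(2(d+1))$ proposed in~\cite{VP12} keeps the mean
conflict ratio below about $21.3\%$. By Cor.~\ref{cor:ratio}, the observed ratio
exceeds this value by a fixed margin with probability $O(1/m)$, uniformly over
all the conflict graphs of average degree at most $d$.

\section{Conclusions and Future Work}

When $d+1$ divides $n$, the union of equal cliques is the worst conflict graph
for every admissible function of the number of commits. It is not the worst for
the probability of a bad step, where graphs with hubs do worse, and
Thm.~\ref{thm:tail} limits that probability for every graph.

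We leave three questions open. The first is whether Thm.~\ref{thm:main} extends
to unions of cliques whose sizes differ by one. The second is to find the best
constant in~\eqref{eq:full}, which we have not tried to optimize. The third is to
describe all the functions that satisfy~\eqref{eq:main} for a given $m\ge4$,
since Example~\ref{ex:sharp} concerns only $m=3$.

\begin{thebibliography}{99}\small

\bibitem{AlonS00} N.~Alon, J.~H.~Spencer. \emph{The Probabilistic Method}, 2nd
  edition. Wiley, 2000.

\bibitem{Bollobas76} B.~Bollob\'as. On complete subgraphs of different orders.
  \emph{Math. Proc. Cambridge Philos. Soc.} 79 (1976), 19--24.

\bibitem{Caro79} Y.~Caro. New results on the independence number. Technical
  report, Tel Aviv University, 1979.

\bibitem{CCEW23} X.~Chen, R.~Chitnis, P.~Eades, A.~Wirth. Sublinear-space
  streaming algorithms for estimating graph parameters on sparse graphs.
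  arXiv:2305.16815, 2023.

\bibitem{GG10} D.~Gamarnik, D.~A.~Goldberg. Randomized greedy algorithms for
  independent sets and matchings in regular graphs: exact results and finite
  girth corrections. \emph{Combin. Probab. Comput.} 19 (2010), 61--85.

\bibitem{HLR26} R.~Higuita-Diaz, L.~L\'opez, A.~Rold\'an-Correa. Random
  sequential adsorption versus the uniform ensemble of jammed configurations:
  stochastic dominance on graphs. arXiv:2611.14718, 2026.

\bibitem{KN78} N.~Khadzhiivanov, V.~Nikiforov. The
  Nordhaus--Stewart--Moon--Moser inequality. \emph{Serdica} 4 (1978), 344--350.

\bibitem{KMMS24} M.~Krivelevich, T.~M\'esz\'aros, P.~Michaeli, C.~Shikhelman.
  Greedy maximal independent sets via local limits. \emph{Random Structures
    Algorithms} 64 (2024), 986--1015.

\bibitem{LLZ26} H.~Li, H.~Liu, Y.~Zhang. A higher-order clique density theorem.
  arXiv:2607.06545, 2026.

\bibitem{MoonM62} J.~W.~Moon, L.~Moser. On a problem of Tur\'an. \emph{Magyar
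    Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} 7 (1962), 283--286.

\bibitem{MS02} A.~M\"uller, D.~Stoyan. \emph{Comparison Methods for Stochastic
    Models and Risks}. Wiley, 2002.

\bibitem{PS05} M.~D.~Penrose, A.~Sudbury. Exact and approximate results for
  deposition and annihilation processes on graphs. \emph{Ann. Appl. Probab.} 15
  (2005), 853--889.

\bibitem{Pingali11} K.~Pingali et al. The tao of parallelism in algorithms.
  \emph{Proc. PLDI}, 2011, 12--25.

\bibitem{Reiher16} C.~Reiher. The clique density theorem. \emph{Ann. of Math.}
  184 (2016), 683--707.

\bibitem{Shaikh26} M.~Shaikh. Variance of random greedy independent sets in
  triangle-free graphs. arXiv:2609.14826, 2026.

\bibitem{Shearer83} J.~B.~Shearer. A note on the independence number of
  triangle-free graphs. \emph{Discrete Math.} 46 (1983), 83--87.

\bibitem{VP12} F.~Versaci, K.~Pingali. Processor allocation for optimistic
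  parallelization of irregular programs. arXiv:1201.3778, 2012.

\bibitem{Wei81} V.~K.~Wei. A lower bound on the stability number of a simple
  graph. Technical memorandum, Bell Laboratories, 1981.

\end{thebibliography}

\end{document}
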